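\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue!60!black]{hyperref}

\mdfsetup{backgroundcolor=blue!5,linewidth=0.5pt,skipabove=10pt,skipbelow=10pt}
\newmdtheoremenv{definition}{Definition}
\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{lemma}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\thetav}{{\bm{\theta}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\q}{{\bm{q}}}
\newcommand{\e}{{\bm{e}}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\maxo}{\mathsf{max}_\Omega}
\newcommand{\ycwo}{\bm{y}^C_{\bm{w},\Omega}}
\newcommand{\yko}{\bm{y}^k_{\bm{1},\Omega}}

\title{Equivariance of Smoothed Knapsack and Top-$k$ Operators\\ via a Single Swap}
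\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Smoothing the dynamic programs for Knapsack and Top-$k$ selection gives differentiable operators, but their output can depend on the order of the items. Vivier-Ardisson, Sander, Parmentier and Blondel showed that, among separable convex regularizers vanishing at the vertices, only the multiples of Shannon's negative entropy avoid this dependence. Their proof passes through associativity and ultimately rests on a functional equation from information theory. We give a short, self-contained proof of the full theorem. Swapping two items yields two first-order conditions for the same item, and their difference says that the derivative of the regularizer is logarithmic in the odds. The argument needs no differentiability, strict convexity or continuity at the vertices, and it identifies the regularizer from any single nontrivial problem size.
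\end{abstract}

\section{Introduction}
\label{sec:intro}

A layer that selects a subset of items should not depend on how the items are numbered. The hard Knapsack and Top-$k$ operators have this property, called \emph{permutation equivariance}, but they are piecewise constant. \citet{vivier2026} make them differentiable by regularizing each maximum in the Bellman recursion with a convex function $\Omega$. Since the recursion visits the items in a fixed order, equivariance may be lost.

Their main theorem \citep[Proposition~1]{vivier2026} states that equivariance survives exactly when $\Omega$ is a nonnegative multiple of Shannon's negative entropy. Sufficiency follows from a closed form. For necessity, they integrate equivariance into a symmetry of the smoothed value, and deduce that the smoothed maximum is associative, using a limit at infinity in the Knapsack case. They then invoke a lemma of \citet{mensch2018}. That lemma uses convex conjugation to reach a functional equation, whose solution is quoted from \citet{horibe1988} and \citet{gselmann2011}.

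We replace this chain by a direct computation with two items. Our contributions are the following:
\begin{itemize}[leftmargin=1.2em,itemsep=1pt]
    \item In Section~\ref{sec:characterization}, we derive the characterization from the first-order conditions of two local maxima (Proposition~\ref{prop:equivariance}). The only outside results used are the textbook facts on convex functions stated in Section~\ref{sec:background}.
    \item In Section~\ref{sec:sizes}, we determine the problem sizes for which the characterization holds (Proposition~\ref{prop:sizes}). The original proof tests three items with capacity one.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

\paragraph{Smoothed maximum operators.}
Throughout, $\Omega:\triangle^2\to\RR$ is convex with $\Omega(\e_1)=\Omega(\e_2)=0$. It is \emph{separable} if $\Omega(\q)=\omega(q_1)+\omega(q_2)$ for some function $\omega$. Shannon's entropy is $H^s(\q)\triangleq-q_1\log q_1-q_2\log q_2$. We work with the scalar functions
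\begin{align*}
    h(q)\triangleq\Omega(q,1-q),\qquad f(t)\triangleq\sup_{q\in[0,1]}\{qt-h(q)\},
\end{align*}
in terms of which the smoothed maximum is
\begin{align*}
    \maxo(a,b)\triangleq\sup_{q\in[0,1]}\{qa+(1-q)b-h(q)\}=b+f(a-b).
\end{align*}
It is finite, convex, Lipschitz and nondecreasing in each argument. Writing a supremum lets us include regularizers that jump at the vertices.

\paragraph{Subgradients.}
We need three facts. For smooth, strictly convex $\Omega$, they are ordinary calculus.
\begin{enumerate}[label=(F\arabic*),leftmargin=2.8em,itemsep=2pt]
    \item \emph{Right derivative.} On $(0,1)$, the right derivative $h'_+$ is finite, nondecreasing and right-continuous. We have $h'_+(q)\in\partial h(q)$, and this is the only subgradient for all but countably many $q$ \citep[Sections~24 and~25]{rockafellar1970}.
    \item \emph{First-order condition.} For $q\in(0,1)$ and $t\in\RR$,
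    \begin{align*}
        t\in\partial h(q)\iff f(t)=qt-h(q)\iff q\in\partial f(t).
    \end{align*}
    Only the last $\Leftarrow$ is not immediate from the definitions. For it, take any $t'\in\partial h(q)$. Then $qt'-h(q)=f(t')\geq f(t)+q(t'-t)$, so $qt-h(q)\geq f(t)$.
    \item \emph{Chain rule.} Let $u_1,u_2:\RR^n\to\RR$ be convex, and let $g:\RR^2\to\RR$ be convex and nondecreasing in each argument. Then $g(u_1,u_2)$ is convex, and its subgradients at $\x$ are exactly the vectors $\lambda_1\bm{s}_1+\lambda_2\bm{s}_2$ with $\bm{\lambda}\in\partial g(u_1(\x),u_2(\x))$ and $\bm{s}_i\in\partial u_i(\x)$ \citep[Chapter~D, Theorem~4.3.1]{hiriart2001}.
\end{enumerate}

\paragraph{Entropy from associativity.}
The link between associativity and entropy also appears in the thermodynamic semirings of \citet{marcolli2014}, who build on work of Connes and Consani. There, conjugation turns associativity into the fundamental equation of information, which is then reduced to Khinchin's axioms. \citet{tverberg1958} solves that equation by proving smoothness and differentiating. Our identity~\eqref{eq:increment} is formally one of its partial derivatives, but we read it off the operator, so that neither the equation nor a smoothness argument is needed.

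Another route is to exponentiate $\maxo$ and apply the characterization of $\ell_p$ sums by \citet{bohnenblust1940}; see \citet[Proposition~3.1]{gardner2013}. This still requires deriving associativity and a neutral element, analyzing iterated sums, and conjugating back to recover $\Omega$. Of all this, our proof retains only the fact that a monotone function turning products into sums is a logarithm. We include its classical two-line proof, as in \citet[Appendix~2]{shannon1948}.

\paragraph{Entropy from choice axioms.}
The idea of working with odds and reducing to Cauchy's equation comes from choice theory. \citet{luce1959} uses it under the axiom of independence of irrelevant alternatives (IIA), and \citet{fudenberg2015} relate IIA to entropy among additive perturbations of utility. Closest in spirit to our argument, \citet{pitis2026} assumes IIA for both choice probabilities and values. He obtains the softmax from Cauchy's equation, and then the entropy bonus from a second equation comparing two insertion orders. Here IIA is not a hypothesis, and choice probabilities may vanish or fail to be unique. We therefore express value gaps as a function of the odds, which is the inverse of the usual parameterization. This function is finite for every convex regularizer, including the sparse ones and $\Omega\equiv0$.

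\section{Smoothed Knapsack and Top-$k$ Operators}
\label{sec:operators}

We recall the construction of \citet{vivier2026}. Given values $\thetav\in\RR^n$, weights $\w\in\NN^n$ and a capacity $C\in\NN$, fill a table for $1\leq i\leq n$ and $0\leq c\leq C$ by
\begin{align}
\label{eq:recursion}
    V[i,c]\triangleq\begin{cases}
        V[i-1,c]&\text{if }w_i>c,\\
        \maxo\bigl(\theta_i+V[i-1,c-w_i],\;V[i-1,c]\bigr)&\text{otherwise.}
    \end{cases}
\end{align}

\paragraph{Knapsack case.} The first row is $V[0,c]=0$ for all $c$.

\paragraph{Top-$k$ case.} Here $\w=\bm{1}$ and $C=k$, with $1\leq k<n$. The first row is $V[0,0]=0$ and $V[0,c]=-\infty$ for $c\geq1$. An argument $-\infty$ receives no mass, so that $\maxo(a,-\infty)=a$ for $a\in\RR\cup\{-\infty\}$.

\begin{definition}[Operators and equivariance]
The operators $\ycwo(\thetav)$ and $\yko(\thetav)$ are the subdifferentials of the convex function $\thetav\mapsto V[n,C]$ in the Knapsack and Top-$k$ cases, respectively. They are \emph{equivariant at size} $(n,C)$, respectively $(n,k)$, if
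\begin{align*}
    \y^C_{\sigma(\w),\Omega}(\sigma(\thetav))=\sigma\bigl(\ycwo(\thetav)\bigr),
    \qquad\text{respectively}\qquad
    \yko(\sigma(\thetav))=\sigma\bigl(\yko(\thetav)\bigr),
\end{align*}
for all $\sigma\in S_n$, $\thetav\in\RR^n$ and $\w\in\NN^n$.
\end{definition}

When $\Omega$ is strictly convex, the operators are ordinary gradients. Subdifferentials cover the other convex regularizers, such as $\Omega\equiv0$ at ties.

\paragraph{Other conventions at ties.}
One could instead ask for equivariance of the gradients almost everywhere, or of some single-valued choice of subgradients. Under any of these conventions, including ours, the smoothed values at $(\sigma(\thetav),\sigma(\w))$ and at $(\thetav,\w)$ differ by a Lipschitz function of $\thetav$ whose gradient vanishes almost everywhere. This difference is thus constant, and the subdifferentials are equivariant. Hence our necessity results hold under each convention.

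\section{Equivariant Regularization}
\label{sec:equivariance}

\subsection{Characterization}
\label{sec:characterization}

\begin{proposition}[Characterization of equivariance; \citealp{vivier2026}]
\label{prop:equivariance}
Let $\Omega:\triangle^2\to\RR$ be convex and separable, with $\Omega(\e_1)=\Omega(\e_2)=0$. Then each of the following conditions implies the other two:
\begin{enumerate}
    \item $\Omega=-\gamma H^s$ for some $\gamma\geq0$.
    \item The Knapsack operators are equivariant at every size.
    \item The Top-$k$ operators are equivariant at every size.
\end{enumerate}
\end{proposition}

The complete proof is in Appendix~\ref{proof:equivariance}. To see the idea, take $\Omega$ smooth and strictly convex. Then $L(r)\triangleq h'\bigl(r/(1+r)\bigr)$ is the value gap at which $\maxo$ picks its first argument with odds $r$. Consider two items of values $a$ and $b$, each of which fills the knapsack. Let $y_1$, $y_2$ and $y_0$ be the probabilities of selecting the first, the second, or nothing, and suppose they are positive. By equivariance, these probabilities do not depend on the order of the items. The item of value $b$ thus satisfies two first-order conditions:
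\begin{align*}
    b-f(a)=L\Bigl(\frac{y_2}{y_0+y_1}\Bigr)\quad\text{if it comes second},
    \qquad
    b=L\Bigl(\frac{y_2}{y_0}\Bigr)\quad\text{if it comes first}.
\end{align*}
Subtracting gives $L(rs)=L(r)+f(a)$. Here $s=(y_0+y_1)/y_0$ depends only on $a$, while $r=y_2/(y_0+y_1)$ takes every positive value as $b$ varies. So $L$ is a logarithm up to constants, and $h$ is an entropy.

\subsection{Problem sizes}
\label{sec:sizes}

\begin{proposition}[One size suffices]
\label{prop:sizes}
Let $\Omega$ be as in Proposition~\ref{prop:equivariance}. Suppose that the Knapsack operators are equivariant at one size with $n\geq2$ and $C\geq1$, or that the Top-$k$ operator is equivariant at one size with $n\geq3$ and $1\leq k<n$. Then $\Omega=-\gamma H^s$ for some $\gamma\geq0$.
\end{proposition}

We prove this in Appendix~\ref{proof:sizes}. At the excluded sizes, every separable regularizer is equivariant. Indeed, there is nothing to permute when $n=1$, the Knapsack value for $C=0$ is $\sum_{i:w_i=0}f(\theta_i)$, and the Top-$1$ value for $n=2$ is the symmetric function $\maxo(\theta_2,\theta_1)$.

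\section*{Conclusion and Limitations}

Equivariance under one transposition already forces Shannon regularization. The first-order conditions of two local maxima show this directly, and they return $\Omega$ without any integration.

\paragraph{Limitations.}
The characterization is due to \citet{vivier2026}, as is the idea of testing instances in which only one item fits, and our sufficiency argument is the standard one. What we add is the proof of necessity and its extension to each fixed size. We treat exact equivariance only, and do not bound the order dependence caused by other regularizers.

\begin{thebibliography}{99}

\bibitem[Bohnenblust(1940)]{bohnenblust1940}
F.~Bohnenblust.
An axiomatic characterization of $L_p$-spaces.
\emph{Duke Mathematical Journal}, 6:627--640, 1940.

\bibitem[Fudenberg et~al.(2015)]{fudenberg2015}
D.~Fudenberg, R.~Iijima, and T.~Strzalecki.
Stochastic choice and revealed perturbed utility.
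\emph{Econometrica}, 83(6):2371--2409, 2015.

\bibitem[Gardner et~al.(2013)]{gardner2013}
R.~J. Gardner, D.~Hug, and W.~Weil.
Operations between sets in geometry.
\emph{Journal of the European Mathematical Society}, 15, 2013. arXiv:1205.4327.

\bibitem[Gselmann(2011)]{gselmann2011}
E.~Gselmann.
Entropy functions and functional equations.
\emph{Mathematical Communications}, 16, 2011.

\bibitem[Hiriart-Urruty and Lemar\'echal(2001)]{hiriart2001}
J.-B. Hiriart-Urruty and C.~Lemar\'echal.
\emph{Fundamentals of Convex Analysis}. Springer, 2001.

\bibitem[Horibe(1988)]{horibe1988}
Y.~Horibe.
Entropy of terminal distributions and the Fibonacci trees.
\emph{The Fibonacci Quarterly}, 26, 1988.

\bibitem[Luce(1959)]{luce1959}
R.~D. Luce.
\emph{Individual Choice Behavior: A Theoretical Analysis}. Wiley, 1959.

\bibitem[Marcolli and Thorngren(2014)]{marcolli2014}
M.~Marcolli and R.~Thorngren.
Thermodynamic semirings.
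\emph{Journal of Noncommutative Geometry}, 8, 2014. arXiv:1108.2874.

\bibitem[Mensch and Blondel(2018)]{mensch2018}
A.~Mensch and M.~Blondel.
Differentiable dynamic programming for structured prediction and attention.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1802.03676.

\bibitem[Pitis(2026)]{pitis2026}
S.~Pitis.
Rationalizing Boltzmann rationality: An axiomatic characterization of entropy-regularized policies.
arXiv:2607.17316, 2026.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Shannon(1948)]{shannon1948}
C.~E. Shannon.
A mathematical theory of communication.
\emph{Bell System Technical Journal}, 27:379--423 and 623--656, 1948.

\bibitem[Tverberg(1958)]{tverberg1958}
H.~Tverberg.
A new derivation of the information function.
\emph{Mathematica Scandinavica}, 6:297--298, 1958.

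\bibitem[Vivier-Ardisson et~al.(2026)]{vivier2026}
G.~Vivier-Ardisson, M.~E. Sander, A.~Parmentier, and M.~Blondel.
Differentiable Knapsack and Top-$k$ operators via dynamic programming.
arXiv:2601.21775, 2026.

\end{thebibliography}

\appendix

\paragraph{Notation.}
The simplex $\triangle^2$ is the segment joining $\e_1=(1,0)$ and $\e_2=(0,1)$. The group $S_n$ acts on $\RR^n$, and on its subsets, by permuting coordinates. The subdifferential of a convex function $g$ is $\partial g$. We set $0\log0=0$ and $e^{-\infty}=0$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:equivariance} (Characterization of equivariance)}
\label{proof:equivariance}

\begin{proof}
$\bullet$ \textbf{(1) $\implies$ (2) and (3).}
Let $\cY_{i,c}$ be the set of $\y\in\{0,1\}^i$ whose total weight is at most $c$ (Knapsack) or exactly $c$ (Top-$k$). For $\gamma>0$, the supremum defining $\maxo(a,b)$ is attained at $q=e^{a/\gamma}/(e^{a/\gamma}+e^{b/\gamma})$ and equals $\gamma\log(e^{a/\gamma}+e^{b/\gamma})$. Splitting $\cY_{i,c}$ according to $y_i$, induction on $i$ in~\eqref{eq:recursion} gives
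\begin{align*}
    e^{V[i,c]/\gamma}=\sum_{\y\in\cY_{i,c}}e^{(\theta_1y_1+\dots+\theta_iy_i)/\gamma}.
\end{align*}
For $\gamma=0$, the same induction gives $V[n,C]=\max_{\y\in\cY_{n,C}}\langle\thetav,\y\rangle$. In both cases, $V[n,C]$ is unchanged when $\thetav$ and $\w$ are permuted together, so its subdifferential is equivariant.

\medskip\noindent
$\bullet$ \textbf{(2) or (3) $\implies$ (1).}
Both cases reduce to the following lemma, proved in Appendix~\ref{proof:swap}.

\begin{lemma}
\label{lemma:swap}
Let $F(a,b)\triangleq\maxo(b,f(a))$. Suppose that, for all $a,b\in\RR$,
\begin{align}
\label{eq:swap}
    (y_1,y_2)\in\partial F(a,b)\implies(y_2,y_1)\in\partial F(b,a).
\end{align}
Then there are $\gamma\geq0$ and $\beta\in\RR$ such that $h(q)=\beta q-\gamma H^s(q,1-q)$ for all $q\in(0,1)$.
\end{lemma}

\begin{itemize}[leftmargin=1.2em]
    \item \textbf{Knapsack case.} Take $n=2$, $C=1$ and $\w=(1,1)$. The smoothed value is $F(\theta_1,\theta_2)$, so exchanging the two items gives~\eqref{eq:swap}.
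    \item \textbf{Top-$k$ case.} Take $n=3$ and $k=1$. The smoothed value is
    \begin{align*}
        \maxo\bigl(\theta_3,\maxo(\theta_2,\theta_1)\bigr)=\theta_1+F(\theta_2-\theta_1,\theta_3-\theta_1).
    \end{align*}
    Its subgradients at $(0,a,b)$ are the vectors $(1-y_1-y_2,y_1,y_2)$ with $(y_1,y_2)\in\partial F(a,b)$. Exchanging the last two items gives~\eqref{eq:swap}.
\end{itemize}
Lemma~\ref{lemma:swap} therefore applies. Separability gives $h(q)=h(1-q)$, so $\beta=0$. Finally, $\Omega$ and $-\gamma H^s$ both vanish at the vertices, so they agree on all of $\triangle^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:swap}}
\label{proof:swap}

\begin{proof}
The subgradients of $\maxo$ at $(u,v)$ are the vectors $(p,1-p)$ with $p\in\partial f(u-v)$. The chain rule (F3) thus gives
\begin{align}
\label{eq:gradient}
    \partial F(a,b)=\bigl\{\bigl((1-p)q,\;p\bigr)\;:\;q\in\partial f(a),\ p\in\partial f(b-f(a))\bigr\}.
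\end{align}
For $r>0$, let $L(r)\triangleq h'_+\bigl(r/(1+r)\bigr)$. By (F1), $L$ is nondecreasing and right-continuous.

\paragraph{Swapping the items.}
Fix $q\in(0,1)$, and set $a\triangleq L\bigl(q/(1-q)\bigr)=h'_+(q)$ and $s\triangleq1/(1-q)$. For any $r>0$, set $p\triangleq r/(1+r)$ and $b\triangleq f(a)+L(r)$. By (F2) and~\eqref{eq:gradient}, we have $((1-p)q,\,p)\in\partial F(a,b)$. By~\eqref{eq:swap} and~\eqref{eq:gradient}, we can then write
\begin{align*}
    \bigl(p,\;(1-p)q\bigr)=\bigl((1-p')q',\;p'\bigr)\qquad\text{with }q'\in\partial f(b).
\end{align*}
Solving for $q'$ gives
\begin{align*}
    q'=\frac{p}{1-(1-p)q}=\frac{p}{p+(1-p)(1-q)}=\frac{rs}{1+rs}\in(0,1).
\end{align*}
Hence $b\in\partial h\bigl(rs/(1+rs)\bigr)$ by (F2). By (F1), this means $b=L(rs)$ for all but countably many $r$, that is,
\begin{align}
\label{eq:increment}
    L(rs)=L(r)+f(a).
\end{align}
Both sides are right-continuous in $r$, so~\eqref{eq:increment} holds for every $r>0$.

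\paragraph{Identifying the logarithm.}
Let $\beta\triangleq L(1)$ and $M\triangleq L-\beta$. Taking $r=1$ in~\eqref{eq:increment} gives $f(a)=M(s)$. Since $q\in(0,1)$ was arbitrary,
\begin{align*}
    M(rs)=M(r)+M(s)\qquad\text{for all }r>0\text{ and }s>1.
\end{align*}
For $s>1$ and an integer $j\geq1$, let $m\triangleq\lfloor j\log_2s\rfloor$. Applying the nondecreasing function $M$ to $2^m\leq s^j\leq2^{m+1}$ gives $mM(2)\leq jM(s)\leq(m+1)M(2)$. Dividing by $j$ and letting $j\to\infty$ yields $M(s)=\gamma\log s$, with $\gamma\triangleq M(2)/\log2\geq0$. As $M(1/s)+M(s)=M(1)=0$, this formula holds on all of $(0,\infty)$.

\paragraph{Reading off the regularizer.}
We now know that $a=\beta+\gamma\log\frac{q}{1-q}$ and $f(a)=M(s)=-\gamma\log(1-q)$. By (F2),
\[
    h(q)=qa-f(a)=\beta q+\gamma\bigl(q\log q+(1-q)\log(1-q)\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sizes} (One size suffices)}
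\label{proof:sizes}

This extension is not used in the proof of Proposition~\ref{prop:equivariance}.

\begin{proof}
As in Appendix~\ref{proof:equivariance}, it is enough to establish~\eqref{eq:swap}.

\paragraph{Knapsack case.}
Take $\w=(C,C,C+1,\dots,C+1)$. The items $i\geq3$ are always skipped, so the smoothed value is $F(\theta_1,\theta_2)$. Exchanging the first two items fixes $\w$ and gives~\eqref{eq:swap}. If weights are required to be at most $C$, take $\w=(C,C,0,\dots,0)$ instead. The value is then $F(\theta_1,\theta_2)+\sum_{i\geq3}f(\theta_i)$, and the same conclusion follows.

\paragraph{Top-$k$ case.}
Write $T_{n,k}(\thetav)\triangleq V[n,k]$. As noted at the end of Section~\ref{sec:operators}, equivariance makes $T_{n,k}\circ\sigma-T_{n,k}$ constant. The constant is zero, as one sees at $\thetav=\bm{0}$, so $T_{n,k}$ is symmetric. For $\x\in\RR^{n-1}$ and $t\in\RR$, the recursion reads
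\begin{align*}
    T_{n,k}(\x,t)=\maxo\bigl(t+T_{n-1,k-1}(\x),\;T_{n-1,k}(\x)\bigr),
\end{align*}
and both arguments are finite. The limit $\ell\triangleq\lim_{t\to-\infty}f(t)$ is finite, because $f$ is nondecreasing and $f\geq-h(0)=0$. Since separability makes $\maxo$ commutative, we obtain
\begin{align*}
    \lim_{t\to-\infty}T_{n,k}(\x,t)=T_{n-1,k}(\x)+\ell,
    \qquad
    \lim_{t\to+\infty}\bigl(T_{n,k}(\x,t)-t\bigr)=T_{n-1,k-1}(\x)+\ell.
\end{align*}
Thus $T_{n-1,k}$ and $T_{n-1,k-1}$ are symmetric. Replacing $(n,k)$ by $(n-1,\max(k-1,1))$ until $n=3$, we find that $T_{3,1}$ or $T_{3,2}$ is symmetric. Commutativity also gives
\begin{align*}
    T_{3,2}(\thetav)=\maxo\bigl(\theta_3+\maxo(\theta_2,\theta_1),\;\theta_1+\theta_2\bigr)=\theta_1+\theta_2+\theta_3+T_{3,1}(-\thetav).
\end{align*}
So $T_{3,1}$ is symmetric in either case. The Top-$1$ operator on three items is therefore equivariant, which gives~\eqref{eq:swap} as in Appendix~\ref{proof:equivariance}.
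\end{proof}

\end{document}
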